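\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\setlist[enumerate]{label=(\roman*),topsep=2pt,itemsep=1pt}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\pb}{p^{\mathrm{base}}}
\newcommand{\s}{\mathfrak{s}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\TrCov}{Tr\,Cov}
\DeclareMathOperator{\KL}{KL}

\title{A short proof of the bias-variance comparison\\ for fine-tuning and sampling with diffusion and flow models}
\author{Claude}
\date{Autonomous unpublished manuscript}

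\begin{document}
\maketitle

\begin{abstract}
We revisit a result of Domingo-Enrich, Du and Albergo on the losses that train a diffusion or flow model towards an exponentially tilted distribution: the variance term is finite for Adjoint Matching, Adjoint Sampling and Novel Score Matching, and infinite for Target and Conditional Score Matching. We give a short proof that covers all interpolation schedules at once: (i) the norm bound on the lean adjoint follows from a one-dimensional substitution, with no use of the Brascamp--Lieb inequality; (ii) the three finite bounds all reduce to the integral of $(\sigma_1^2+\tau)^{-2}$; and (iii) the two divergences follow together from Jensen's inequality. We also prove the identification of the bias terms with a KL divergence. Four clauses of the original statements are false as printed. We show this and prove them in corrected form.
\end{abstract}

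\section{Introduction}

Fine-tuning a generative model with a reward $r$ and sampling from an energy can both be phrased as learning a density $p^\star\propto\pb e^{r}$. Several least-squares losses are available for the task: Adjoint Matching (AM, \citealp{am}), Adjoint Sampling (AS, \citealp{as}), and Target, Conditional and Novel Score Matching (TSM, \citealp{tsm}; CSM, \citealp{vincent}; NSM, \citealp{pdds}). The main result of \citet{dda}, stated in their Props.~3.1--3.3, compares these losses when they are weighted like a KL divergence between path measures. The part of the loss that no model can remove, called the variance term, is then finite for NSM and, if $\pb$ is strongly log-concave, for AM and AS. It is infinite for TSM and CSM.

Their proof writes the Hessian of the noised log-density in terms of a posterior covariance and bounds the covariance by quoting the inequality of \citet{bl}. It then evaluates fifteen integrals, five for each of three schedules. The closest earlier argument is that of \citet{ms}, whose contraction estimate for the F\"ollmer process is in substance the adjoint bound for one schedule, and also rests on a covariance bound. \citet{km} obtained a contraction for a deterministic flow from the fact that log-concavity relative to a Gaussian survives noising. We adopt their point of view. That fact is a case of the theorem of \citet{prekopa} (see \citealp{sw}), and we prove the case we need by the classical substitution that goes back to \citet{hm} (see \citealp{gardner}).

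On the score matching side, \citet{vdm} showed that the denoising loss loses its dependence on the schedule when time is measured by the signal-to-noise ratio, and the corresponding rescaling of space is standard \citep{edm}. \citet{tsm} observed that the TSM and CSM losses differ by a difference of Fisher informations, which is the idea behind our lower bounds. \citet{as} noted that AS and NSM have the same integrand. \citet{floor} study the CSM variance term and its divergence through mutual information.

In this paper we show that these known ideas, applied before any schedule is chosen, reduce the whole comparison to elementary calculus. Our contributions are: \emph{(i)} a proof of the norm bound and of all the variance statements that quotes no functional inequality, has no case distinction on the schedule, and evaluates one integral; \emph{(ii)} proofs of two parts left unproved by \citet{dda}, namely the divergence for TSM and CSM, where they show only that an upper bound is infinite, and the KL identity for AM; \emph{(iii)} corrections to four printed clauses, including the optimal constant $1/2$ for NSM (Rem.~\ref{rem:printed}). Our propositions carry the same numbers as theirs.

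\section{Background}

\subsection{Flow Matching and the noise-to-signal clock}

\paragraph{Schedules} Let $\gamma_v$ be the density of $\mathcal N(0,v\I)$ on $\R^d$. The reference flow of a random vector $Y$ is $\bar X_t=\alpha_tY+\beta_t\varepsilon$, with $\varepsilon\sim\gamma_1$ independent of $Y$. Put
\[
\kappa_t=\frac{\dot\alpha_t}{\alpha_t},\qquad \eta_t=\beta_t(\kappa_t\beta_t-\dot\beta_t),\qquad \tau(t)=\frac{\beta_t^2}{\alpha_t^2}.
\]
We allow any schedule for which $\alpha>0$ and $\beta^2$ are locally absolutely continuous on $(0,1]$, $\alpha_1=1$, and $\tau$ is a decreasing bijection from $(0,1]$ onto $[0,\infty)$. This includes the three schedules of \citet{dda}. With $\bar\alpha$ increasing from $0$ to $1$, their pairs $(\alpha,\beta)$ are
\[
\underbrace{\big(\bar\alpha,\ \sigma_0\sqrt{\bar\alpha(1-\bar\alpha)}\big)}_{\text{F\"ollmer}},\qquad
\underbrace{\big(\sqrt{\bar\alpha},\ \sigma_0\sqrt{1-\bar\alpha}\big)}_{\text{DDIM/DDPM}},\qquad
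\underbrace{\big(\bar\alpha,\ \sigma_0(1-\bar\alpha)\big)}_{\text{Rectified Flow}}.
\]

\paragraph{Change of clock} Throughout, $t$ and $\tau$ are linked by $\tau=\tau(t)$, and a path $X$ is rescaled to $Z_\tau=X_t/\alpha_t$. The reference flow becomes $Z_\tau=Y+\sqrt\tau\,\varepsilon$. The only computation we need about the schedule is
\begin{equation}\label{eq:clock}
\dot\tau=-2\eta_t/\alpha_t^2 .
\end{equation}

\subsection{Exponential tilting and its control formulation}\label{sec:tilt}

\paragraph{The problem} Let the density $\pb>0$ and the reward $r$ be $C^1$. Adding a constant to $r$, we take $p^\star=\pb e^r$ to be a probability density. Set $q_\tau=\pb*\gamma_\tau$ and $q^\star_\tau=p^\star*\gamma_\tau$, with $q_0=\pb$ and $q_0^\star=p^\star$. The scores of the two reference flows are
\[
\s_t(x)=\alpha_t^{-1}\nabla\log q_\tau(x/\alpha_t),\qquad \s^\star_t(x)=\alpha_t^{-1}\nabla\log q^\star_\tau(x/\alpha_t).
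\]
A score model $\hat s$ generates samples through the memoryless SDE
\begin{equation}\label{eq:sde}
\dd X_t=\big(\kappa_tX_t+2\eta_t\hat s(X_t,t)\big)\dd t+\sqrt{2\eta_t}\,\dd B_t .
\end{equation}
The base drift is $b(x,t)=\kappa_tx+2\eta_t\s_t(x)$. The model $\hat s$ corresponds to the control $u=\sqrt{2\eta_t}(\hat s-\s_t)$, and its path measure is written $\PP^{\hat s}=\PP^u$.

\paragraph{Path measures} Two standard facts are needed for the statements about KL divergences, and for Rem.~\ref{rem:printed}. The norm bound and the variance statements use neither.

The first is time reversal \citep{anderson,hp}. If $Y\sim\pb$ and $W$ is an independent Brownian motion, then $X_t=\alpha_t(Y+W_\tau)$ solves \eqref{eq:sde} with $\hat s=\s$. We call its law $\PP$. Taking $Y\sim p^\star$ gives $\hat s=\s^\star$ and the law $\PP^\star$ of the optimal process. In particular $\dd\PP^\star/\dd\PP=e^{r(X_1)}$.

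The second is the entropy form of Girsanov's theorem (see \citealp[Sec.~3.5]{ks}). If \eqref{eq:sde} does not explode and $\int_\delta^1\eta_t\sup_{\|x\|\le R}\|\hat s(x,t)\|^2\dd t<\infty$ for all $\delta,R>0$, which we assume, then
\begin{equation}\label{eq:girsanov}
\KL(\PP^\star\|\PP^{\hat s})=\E_{\PP^\star}\int_0^1\eta_t\|\hat s(X_t,t)-\s^\star_t(X_t)\|^2\,\dd t .
\end{equation}
Here both processes have the same initial law. As the coefficients may be singular at $t=0$, this means that both start from the time-$\delta$ marginal of $\PP^\star$ and $\delta\downarrow0$.

\section{Algorithms and analysis}

Each of the five methods chooses a process $X$ and a random target $\zeta_t$, and minimizes
\begin{equation}\label{eq:loss}
\mathcal L(\hat s)=\E\int_0^1\eta_t\|\hat s(X_t,t)-\zeta_t\|^2\,\dd t .
\end{equation}
This is the general loss $\E\frac12\int_0^1\|v_{\mathrm{ft}}-\xi\|^2\frac{\dd t}{2\eta_t}$ of \citet{dda}, with $v_{\mathrm{ft}}=\kappa_tx+2\eta_t\hat s$ and $\xi=\kappa_tX_t+2\eta_t\zeta_t$. We always write $Y=X_1$.

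\subsection{Adjoint-based methods}

In this subsection $\pb$ is $C^2$ and strongly log-concave:
\begin{equation}\label{eq:slc}
-\nabla^2\log\pb\succeq\sigma_1^{-2}\,\I .
\end{equation}
Define $\chi_t=\kappa_t-2\eta_t/(\beta_t^2+\alpha_t^2\sigma_1^2)$ and $c_t=\exp\big(\int_t^1\chi_s\,\dd s\big)$.

\paragraph{Adjoint Matching} Here $X$ is a rollout of the current model, held fixed when differentiating the loss. The target is $\zeta_t=\s_t(X_t)-\tilde a(t)$, where the lean adjoint $\tilde a$ solves
\begin{equation}\label{eq:adjoint}
\tfrac{\dd}{\dd t}\tilde a(t)=-\nabla b(X_t,t)^\top\tilde a(t),\qquad\tilde a(1)=-\nabla r(Y).
\end{equation}
The integrand of \eqref{eq:loss} is then the usual $\frac12\|u+\sqrt{2\eta_t}\,\tilde a\|^2$.

\paragraph{Adjoint Sampling} Here $\pb=\gamma_{\sigma_1^2}$, $Y$ is the endpoint of a rollout, $X$ is the reference flow of $Y$, and $\zeta_t=\s_t(X_t)+c_t\nabla r(Y)$.

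\begin{proposition}[Norm bound for the lean adjoint]\label{prop:norm}
Assume \eqref{eq:slc}. Along every continuous path $X$, and for all $t\in(0,1]$,
\begin{equation}\label{eq:norm}
\|\tilde a(t)\|\le c_t\|\nabla r(Y)\|,\qquad\text{and}\qquad c_t=\frac{\alpha_t\sigma_1^2}{\beta_t^2+\alpha_t^2\sigma_1^2}.
\end{equation}
If $\pb=\gamma_{\sigma_1^2}$, then $\tilde a(t)=-c_t\nabla r(Y)$, so the bound is attained.
\end{proposition}

The endpoint $t=0$ follows by passing to the limit. For the F\"ollmer, DDIM/DDPM and Rectified Flow schedules, $c_t$ reads respectively
\begin{equation}\label{eq:three}
\frac{\sigma_1^2}{(1-\bar\alpha_t)\sigma_0^2+\bar\alpha_t\sigma_1^2},\qquad
\frac{\sigma_1^2\sqrt{\bar\alpha_t}}{(1-\bar\alpha_t)\sigma_0^2+\bar\alpha_t\sigma_1^2},\qquad
\frac{\sigma_1^2\bar\alpha_t}{(1-\bar\alpha_t)^2\sigma_0^2+\bar\alpha_t^2\sigma_1^2}.
\end{equation}
The proof, in App.~\ref{app:norm}, shows that $\|\tilde a(t)\|/c_t$ is monotone.

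\subsection{Score matching methods}

For these methods $Y\sim p^\star$, $X$ is the reference flow of $Y$, and no log-concavity is assumed. With $S=\nabla\log p^\star(Y)=\nabla\log\pb(Y)+\nabla r(Y)$, the targets are
\[
\zeta^{\mathrm{TSM}}_t=\frac{S}{\alpha_t},\qquad
\zeta^{\mathrm{CSM}}_t=-\frac{X_t-\alpha_tY}{\beta_t^2},\qquad
\zeta^{\mathrm{NSM}}_t=\frac{\alpha_tS-(X_t-\alpha_tY)}{\alpha_t^2+\beta_t^2}.
\]

\subsection{Comparison through bias-variance decompositions}

Whichever of $\tilde a(t)$, $\nabla r(Y)$ and $S$ appears in a target is taken to be integrable, so that $\E[\zeta_t|X_t]$ is defined. Write $\mmse(U|Z)=\E\|U-\E[U|Z]\|^2$. This quantity is unchanged when a function of $Z$ is added to $U$. It can only decrease under further conditioning, so it is at most $\TrCov(U)\le\E\|U\|^2$. By Pythagoras' theorem,
\begin{equation}\label{eq:bv}
\mathcal L(\hat s)=\underbrace{\E\int_0^1\eta_t\big\|\hat s(X_t,t)-\E[\zeta_t|X_t]\big\|^2\dd t}_{\text{bias term}}+\underbrace{\int_0^1\eta_t\mmse(\zeta_t|X_t)\,\dd t}_{\text{variance term }\V},
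\end{equation}
and \eqref{eq:clock} turns the variance term into
\begin{equation}\label{eq:master}
\V=\frac12\int_0^\infty\mmse(\alpha_t\zeta_t\,|\,Z_\tau)\,\dd\tau .
\end{equation}

\begin{proposition}[Bias and variance of the adjoint-based methods]\label{prop:adj}
Assume \eqref{eq:slc}. For every schedule:
\begin{enumerate}
\item For AM and AS, with any rollout distribution, $\V\le\frac{\sigma_1^2}{2}\E\|\nabla r(Y)\|^2$.
\item If $\pb=\gamma_{\sigma_1^2}$, then for AM and AS
\[
\V=\frac12\int_0^\infty\Big(\frac{\sigma_1^2}{\sigma_1^2+\tau}\Big)^2\mmse(\nabla r(Y)|Z_\tau)\,\dd\tau\le\frac{\sigma_1^2}{2}\TrCov(\nabla r(Y)).
\]
\item For AM with $X\sim\PP^\star$, the bias term is $\KL(\PP^\star\|\PP^u)$.
\end{enumerate}
\end{proposition}

\begin{proposition}[Bias and variance of the score matching methods]\label{prop:sm}
For every schedule:
\begin{enumerate}
\item For TSM and CSM, $\V=+\infty$.
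\item For NSM, $\V\le\frac12\E\|S+Y\|^2$. No smaller constant works for all $p^\star$.
\item For TSM, CSM and NSM, the bias term is $\KL(\PP^\star\|\PP^{\hat s})$.
\end{enumerate}
\end{proposition}

The proofs are in Apps.~\ref{app:adj} and \ref{app:sm}, and Tab.~\ref{tab} shows how they work. The random parts of the AM, AS and NSM targets stay bounded as $\tau\to0$ and decay like $1/\tau$ at infinity. The TSM target does not decay, and the CSM target has second moment $d/\tau$, which is not integrable at $0$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\toprule
\textbf{Method} & $\alpha_t\zeta_t$\textbf{, up to a function of }$Z_\tau$ & \textbf{Variance term}\\
\midrule
AM/AS & a vector of norm at most $\frac{\sigma_1^2}{\sigma_1^2+\tau}\|\nabla r(Y)\|$ & $\le\frac{\sigma_1^2}{2}\E\|\nabla r(Y)\|^2$\\
TSM & $S$ & $=+\infty$\\
CSM & $-\varepsilon/\sqrt\tau$ & $=+\infty$\\
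NSM & $\frac{1}{1+\tau}(S+Y)$ & $\le\frac12\E\|S+Y\|^2$\\
\bottomrule
\end{tabular}
\caption{The rescaled targets and their variance terms. No entry depends on the schedule.}
\label{tab}
\end{table}

\begin{remark}[Differences from the printed statements]\label{rem:printed}
Our normalization of \eqref{eq:bv} is that of the general loss and the appendix of \citet{dda}; their displayed decomposition drops a factor $\frac12$. Apart from allowing more schedules, our propositions differ from theirs in four places. In each, the printed version is false.
\begin{enumerate}[label=(\alph*)]
\item Their Prop.~3.1 gives $c_t=\bar\alpha_t/((1-\bar\alpha_t)^2+\bar\alpha_t^2)$ for Rectified Flow. By \eqref{eq:three} this requires $\sigma_0=\sigma_1$. Their appendix has the general formula.
\item Their Prop.~3.2(i) takes $Y\sim\pb$. Our statement gives this for uncontrolled rollouts. In general $Y$ must be the endpoint of the rollout, as it is in their proof.
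\item Their Prop.~3.2(ii) asserts $\V=\frac{\sigma_1^2}{2}\TrCov(\nabla r(Y))$ with $Y\sim\pb$. The equality fails even for uncontrolled rollouts. Our part (ii) gives the exact value.
\item Their NSM constants come from integrating $\eta_t\alpha_t^2/(\alpha_t^2+\beta_t^2)$, in which the denominator should be squared. When their constant is at least $\frac12$, their bound follows from ours. When it is smaller, as for the F\"ollmer and Rectified Flow schedules with $\sigma_0=1$, their bound fails for some Gaussian $p^\star$.
\end{enumerate}
A single example, given in App.~\ref{app:example}, establishes (b), (c) and (d).
\end{remark}

\section{Conclusion}

In the noise-to-signal clock, the five variance terms are instances of one formula, \eqref{eq:master}, in which the schedule does not appear. This explains why \citet{dda} found the same constant $\sigma_1^2/2$ for three different schedules, and it shows that the NSM constant is independent of the schedule too.

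\textbf{Limitations and future work.} As in the original result, the adjoint statements require strong log-concavity, and weakening this would matter most for applications. The remark of \citet{dda} on iterated Denoising Energy Matching and their thermodynamic identities lie outside the three propositions, and we do not treat them.

\appendix

\section{Auxiliary results}

The two results of this section are classical. We prove them so that the argument is complete. From now on,
\begin{equation}\label{eq:rho}
\rho_\tau=\frac{\sigma_1^2}{\sigma_1^2+\tau},\qquad\text{so that}\qquad\int_0^\infty\rho_\tau^2\,\dd\tau=\sigma_1^2 .
\end{equation}

\begin{lemma}[Gaussian smoothing preserves log-concavity]\label{lem:lc}
If $f:\R^d\to(0,\infty)$ is log-concave, then so is $f*\gamma_v$ for every $v>0$.
\end{lemma}

\begin{proof}
We convolve in one coordinate at a time. It is thus enough to treat $G(x)=\int_\R F(x,y)\,\dd y$, where $F(x,y)=f(x+ye_j)e^{-y^2/(2v)}$ is log-concave in $(x,y)$. The concave function $\log f$ is continuous and lies below an affine function, so $G$ is finite and continuous.

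Fix $x_0,x_1$, and let $y_i:(0,1)\to\R$ be the quantile function of the positive continuous density $F(x_i,\cdot)/G(x_i)$. It is an increasing $C^1$ bijection with $F(x_i,y_i)\,y_i'=G(x_i)$. Put $\bar x=\frac{x_0+x_1}{2}$ and $\bar y=\frac{y_0+y_1}{2}$. Substituting $y=\bar y$, and using the log-concavity of $F$ together with $\bar y'\ge\sqrt{y_0'y_1'}$, we get
\[
G(\bar x)=\int_0^1F(\bar x,\bar y)\,\bar y'\ \ge\ \int_0^1\sqrt{F(x_0,y_0)\,y_0'\cdot F(x_1,y_1)\,y_1'}=\sqrt{G(x_0)G(x_1)} .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:hess}
Under \eqref{eq:slc}, $\nabla^2\log q_\tau\preceq-(\sigma_1^2+\tau)^{-1}\I$ for all $\tau>0$, with equality if $\pb=\gamma_{\sigma_1^2}$.
\end{corollary}

\begin{proof}
Condition \eqref{eq:slc} says that $f=\pb/\gamma_{\sigma_1^2}$ is log-concave. Completing the square gives $\gamma_{\sigma_1^2}(y)\gamma_\tau(z-y)=\gamma_{\sigma_1^2+\tau}(z)\gamma_{\tau\rho_\tau}(\rho_\tau z-y)$. Integrating against $f(y)$ yields
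\[
q_\tau(z)=\gamma_{\sigma_1^2+\tau}(z)\cdot(f*\gamma_{\tau\rho_\tau})(\rho_\tau z).
\]
The second factor is log-concave by Lem.~\ref{lem:lc}, and it is constant if $f=1$.
\end{proof}

\section{Proofs of the propositions}

\subsection{Proof of Prop.~\ref{prop:norm}: norm bound for the lean adjoint}\label{app:norm}

Let $H_\tau=\nabla^2\log q_\tau(Z_\tau)$, which is symmetric and continuous in $\tau\ge0$.\footnote{The function $q_\tau(z)$ and its first two $z$-derivatives are jointly continuous up to $\tau=0$. To see this near a given point, split $\pb$ into a compactly supported $C^2$ function and an integrable function that vanishes near the point. The contribution of the latter tends to zero there with all its derivatives.} By \eqref{eq:clock}, $\nabla b(X_t,t)=\kappa_t\I-\dot\tau H_\tau$. In terms of $A_\tau=-\alpha_t\tilde a(t)$, equation \eqref{eq:adjoint} therefore reads
\begin{equation}\label{eq:A}
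\tfrac{\dd}{\dd\tau}A_\tau=H_\tau A_\tau,\qquad A_0=\nabla r(Y).
\end{equation}
Hence
\[
\frac{\dd}{\dd\tau}\frac{A_\tau}{\rho_\tau}=\Big(H_\tau+\frac{\I}{\sigma_1^2+\tau}\Big)\frac{A_\tau}{\rho_\tau}.
\]
By Cor.~\ref{cor:hess} the matrix in parentheses is negative semidefinite, so $\|A_\tau\|/\rho_\tau$ is nonincreasing:
\begin{equation}\label{eq:Abound}
\|A_\tau\|\le\rho_\tau\|\nabla r(Y)\| .
\end{equation}
If $\pb=\gamma_{\sigma_1^2}$, the matrix vanishes and $A_\tau=\rho_\tau\nabla r(Y)$. Finally $c_t=\rho_\tau/\alpha_t$, because both sides equal $1$ at $t=1$ and $-\frac{\dd}{\dd t}\log(\rho_\tau/\alpha_t)=\kappa_t+\dot\tau/(\sigma_1^2+\tau)=\chi_t$. Dividing \eqref{eq:Abound} by $\alpha_t$ gives \eqref{eq:norm}. \qed

\subsection{Proof of Prop.~\ref{prop:adj}: adjoint-based methods}\label{app:adj}

\paragraph{Variance} For AM, $\alpha_t\zeta_t=\nabla\log q_\tau(Z_\tau)+A_\tau$. The same holds for AS with $A_\tau=\rho_\tau\nabla r(Y)$. By \eqref{eq:master}, \eqref{eq:Abound} and \eqref{eq:rho},
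\[
\V=\frac12\int_0^\infty\mmse(A_\tau|Z_\tau)\,\dd\tau\le\frac12\int_0^\infty\rho_\tau^2\,\dd\tau\cdot\E\|\nabla r(Y)\|^2=\frac{\sigma_1^2}{2}\E\|\nabla r(Y)\|^2 .
\]
This is (i). In the Gaussian case $\mmse(A_\tau|Z_\tau)=\rho_\tau^2\mmse(\nabla r(Y)|Z_\tau)\le\rho_\tau^2\TrCov(\nabla r(Y))$, which gives (ii).

\paragraph{Bias} By \eqref{eq:girsanov}, part (iii) follows from $\E_{\PP^\star}[\zeta_t|X_t]=\s_t^\star(X_t)$, that is, from
\begin{equation}\label{eq:mean}
\E_{\PP^\star}[A_\tau|Z_\tau]=\nabla\log h(Z_\tau),\qquad h=q^\star_\tau/q_\tau .
\end{equation}
This is the optimality relation behind AM \citep{am}. We derive it from the familiar reading of the adjoint as a derivative with respect to the starting point (used also by \citealp{newton}).

Fix $\tau>0$. Under $\PP$ and given $Z_\tau=z$, the path $(Z_v)_{v\le\tau}$ has the law of the solution of the rescaled form of \eqref{eq:sde},
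\[
Z^z_v=z+\int_v^\tau\nabla\log q_w(Z^z_w)\,\dd w+B_{\tau-v}.
\]
For a fixed Brownian path this is an ODE, which cannot blow up because $\log q_w$ is concave. Its solution is $C^1$ in $z$, and the Jacobian $D_v$ satisfies $\frac{\dd}{\dd v}D_v=-H_vD_v$ and $D_\tau=\I$. By \eqref{eq:A}, $D_v^\top A_v$ is constant in $v$, so $A_\tau=D_0^\top\nabla r(Z_0^z)=\nabla_z[r(Z^z_0)]$.

Bayes' rule gives $h(z)=\E\,e^{r(Z_0^z)}$, and differentiating gives $\nabla h(z)=\E[e^{r(Z^z_0)}A_\tau]$, both for almost every $z$. To justify the differentiation, integrate by parts against a test function and apply Fubini's theorem. This is allowed because $q_\tau$ is locally bounded below and $\int q_\tau(z)\,\E[e^{r(Z_0^z)}\|A_\tau\|]\,\dd z=\E_{\PP^\star}\|A_\tau\|<\infty$. Since $\dd\PP^\star/\dd\PP=e^{r(Z_0)}$, the quotient $\nabla h/h$ is the conditional expectation in \eqref{eq:mean}. \qed

\subsection{Proof of Prop.~\ref{prop:sm}: score matching methods}\label{app:sm}

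Here $Z_\tau=Y+\sqrt\tau\,\varepsilon$. The rescaled targets $\alpha_t\zeta_t$ of TSM, CSM and NSM are respectively
\[
S,\qquad C=-\frac{\varepsilon}{\sqrt\tau},\qquad\frac{S+\tau C}{1+\tau}=\frac{S+Y-Z_\tau}{1+\tau}.
\]

\paragraph{Bias} Dividing $\nabla q^\star_\tau=(\nabla p^\star)*\gamma_\tau=p^\star*\nabla\gamma_\tau$ by $q^\star_\tau$ gives the usual score identities
\begin{equation}\label{eq:score}
m:=\nabla\log q^\star_\tau(Z_\tau)=\E[S|Z_\tau]=\E[C|Z_\tau].
\end{equation}
The identity for $C$ does not need $S$ to be integrable. The NSM target is a convex combination of $S$ and $C$. So $\E[\zeta_t|X_t]=\s_t^\star(X_t)$ for all three methods. As $X$ has the same time marginals as $\PP^\star$, (iii) follows from \eqref{eq:girsanov}.

\paragraph{Novel Score Matching} By \eqref{eq:master}, and \eqref{eq:rho} with $\sigma_1=1$,
\begin{equation}\label{eq:nsm}
\V=\frac12\int_0^\infty\frac{\mmse(S+Y|Z_\tau)}{(1+\tau)^2}\,\dd\tau\le\frac12\E\|S+Y\|^2 .
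\end{equation}
The constant is shown to be optimal in App.~\ref{app:example}.

\paragraph{Target and Conditional Score Matching} Let $J=\E\|S\|^2\in(0,\infty]$; it is positive because a density on $\R^d$ is not constant. Jensen's inequality in \eqref{eq:score} gives $\E\|m\|^2\le\min(J,d/\tau)$. Therefore
\begin{equation}\label{eq:lower}
\mmse(S|Z_\tau)=J-\E\|m\|^2\ge J-\frac d\tau,\qquad
\mmse(C|Z_\tau)=\frac d\tau-\E\|m\|^2\ge\frac d\tau-J .
\end{equation}
The first bound makes \eqref{eq:master} diverge at $\tau=\infty$ for TSM. The second makes it diverge at $\tau=0$ for CSM, provided $J<\infty$.

If $J=\infty$, take a density $\pi=\varphi^2$ with $\varphi\in C_c^\infty$. Its Fisher information $J_\pi=4\int\|\nabla\varphi\|^2$ is finite, and \eqref{eq:score} and \eqref{eq:lower} hold for $\pi$ by the same argument. Since $p^\star$ is positive and continuous, it is a mixture $\theta\pi+(1-\theta)\pi'$ for some $\theta\in(0,1)$ and some density $\pi'$. Conditioning also on the component from which $Y$ is drawn gives $\mmse(C|Z_\tau)\ge\theta(d/\tau-J_\pi)$, and the integral diverges again. \qed

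\section{A Gaussian example}\label{app:example}

We verify the optimality claim in Prop.~\ref{prop:sm}(ii) and items (b)--(d) of Rem.~\ref{rem:printed}. Let $d=1$, $\pb=\gamma_1$ and $p^\star=\gamma_s$ with $s\ne1$. Then $\nabla r(Y)=S+Y=\lambda Y$, where $\lambda=1-1/s$. If $Y\sim\gamma_v$, then $\mmse(Y|Y+\sqrt\tau\,\varepsilon)=v\tau/(v+\tau)$. So Prop.~\ref{prop:adj}(ii) and \eqref{eq:nsm} both give
\[
\V=\frac{\lambda^2v}{2}\,K(v),\qquad K(v)=\int_0^\infty\frac{\tau\,\dd\tau}{(v+\tau)(1+\tau)^2}.
\]
By time reversal (Sec.~\ref{sec:tilt}), this applies to AM and AS with $v=1$ for uncontrolled rollouts and with $v=s$ for optimal rollouts. It applies to NSM with $v=s$.

\begin{enumerate}[label=(\alph*),start=2]
\item By monotone convergence, $sK(s)\to\int_0^\infty\tau(1+\tau)^{-2}\dd\tau=\infty$ as $s\to\infty$. For optimal rollouts $\V$ is thus unbounded in $s$, while the printed bound is $\lambda^2/2<1/2$.
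\item Since $K(1)=1/2$, uncontrolled rollouts give $\V=\lambda^2/4$. The printed value is $\lambda^2/2$.
\item For NSM, $\V/\E\|S+Y\|^2=K(s)/2$, which tends to $1/2$ as $s\to0$. Hence no constant below $1/2$ is valid, whatever the schedule.
\end{enumerate}

\end{document}
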